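\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\bf\large An Index Barrier for Saddle Search in Random Non-gradient Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Saddle search is analyzed for isotropic Gaussian polynomial vector fields on the unit sphere of $\R^n$, in the regime where the expected number of equilibria is exponentially large. Two classes of algorithms are considered: those that make at most $cn$ evaluations of the field and of products with its Jacobian or transposed Jacobian, and those whose output is a Lipschitz function of the field with a dimension-free constant. It is shown that for any fixed non-gradient part, however weak, such an algorithm ends at distance at least $c$ from every equilibrium of index at most $cn$, except with exponentially small probability. Here $c>0$ depends only on the model. The obstruction extends to approximate equilibria at the threshold of linear stability, which in a gradient system with no constant force are found with a bounded number of evaluations. As an application, bounded trajectories of the gentlest ascent dynamics in a random non-gradient well, started independently of the field, avoid all index-1 saddle points for a time of order $n^{1/3}$.
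\end{abstract}

\section{The index barrier}

Let $F$ be a vector field on $\R^n$. To locate the index-1 saddle points of $\dot x=F(x)$, E and Zhou \cite{EZ} proposed the gentlest ascent dynamics (GAD). With the normalization $(v,v)=(v,w)=1$ it reads
\begin{equation}\label{gad}
\left\{
\begin{aligned}
\dot x&=F-2(F,w)\,v,\\
\dot v&=(\nabla F)v-(v,(\nabla F)v)\,v,\\
\dot w&=(\nabla F)^Tw-(2w-v,(\nabla F)v)\,w .
\end{aligned}
\right.
\end{equation}
Its local theory is the same whether or not $F$ is a gradient, and it was expected to be most useful in high dimension. We ask whether saddle points of low index can in fact be reached in a typical high dimensional non-gradient system, by \eqref{gad} or by other means.

We use the standard random model \cite{CKLP,Fy}. Fix $\tau\in[0,1]$ and a nonconstant polynomial $\phi(q)=\sum_{k=0}^p\phi_kq^k$ with $\phi_k\ge0$. Let $G=(G_0,\dots,G_p)$, where $G_k\in(\R^n)^{\otimes(k+1)}$ and all entries are independent standard Gaussians. Define $f:\R^n\to\R^n$ by $(y,f(x))=n^{-1/2}(G,\Psi(y,x))$, where
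\[
\Psi(y,x)=\bigoplus_{k=0}^p\sqrt{\phi_k}\,\Big[\sqrt{1-\tau}\;I+\big(\sqrt{1+k\tau}-\sqrt{1-\tau}\,\big)\operatorname{Sym}\Big]\,(y\otimes x^{\otimes k})
\]
and $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors. The square of the operator in brackets is $(1-\tau)I+\tau(k+1)\operatorname{Sym}$. Hence the covariance of $f$ is $1/n$ times
\begin{equation}\label{cov}
(\Psi(y,x),\Psi(y',x'))=\phi(q)\,(y,y')+\tau\phi'(q)\,(y,x')(y',x),\qquad q=(x,x').
\end{equation}
For $\tau=1$ the field is a gradient, and for $\tau=0$ its components are independent. The system is
\begin{equation}\label{sys}
\dot x=f(x)-(x,f(x))\,x,\qquad |x|=1 .
\end{equation}

An equilibrium of \eqref{sys} satisfies $f(x)=\lambda x$. We call $\lambda$ its multiplier. Its index is the number of eigenvalues of the linearization with positive real part. The expected number of equilibria is exponentially large when
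\begin{equation}\label{nontriv}
\phi'(1)>\phi(1),
\end{equation}
see \cite{Fy,Ga}. This holds, for example, for $\phi(q)=q^p$ with $p\ge2$. Set
\[
\sigma=\sqrt{\phi'(1)},\qquad \lambda_+=(1+\tau)\sigma .
\]
The number $\lambda_+$ is the right edge of the limiting spectrum of $\nabla f$, so it is the threshold of linear stability. An equilibrium whose multiplier is below $\lambda_+$ by a fixed amount has index proportional to $n$. We say that $x\in\R^n$ is an {\it $(\eps,\lambda)$-equilibrium} if $\big||x|-1\big|\le\eps$ and $|f(x)-\lambda x|\le\eps$.

We consider two kinds of algorithms. Both may use a random seed independent of $G$.
\begin{itemize}
\item A {\it query algorithm} learns about $G$ only through queries. A query names $k$ vectors and returns the contraction of $G_k$ with them in any $k$ of its $k+1$ slots. Queries are adaptive, and arbitrary measurable computations are allowed between them. Each of $f(x)$, $\nabla f(x)v$ and $\nabla f(x)^Tw$ costs a bounded number of queries, and so does any higher directional derivative.
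\item An {\it $L$-Lipschitz algorithm} \cite{HS1} sees all of $G$. For each seed its output satisfies $|x(G)-x(G')|\le Ln^{-1/2}|G-G'|$. Such an algorithm may form and invert regularized Jacobians, see Section \ref{sec:newton}.
\end{itemize}

\head{Theorem 1.} {\it Assume \eqref{nontriv}.
\begin{enumerate}[(a)]
\item Let $\tau<1$. There is $c=c(\phi,\tau)>0$ with the following property. Let $x$ be the output of an algorithm that makes at most $cn$ queries, or of an $L$-Lipschitz algorithm. Then for $n\ge n_0$, with probability at least $1-e^{-c'n}$,
\begin{enumerate}[(i)]
\item $x$ is not a $(c,\lambda)$-equilibrium for any $|\lambda|\ge\lambda_+-c$;
\item $x$ is at distance at least $c$ from every equilibrium of index at most $cn$.
\end{enumerate}
\item Let $\tau=1$ and $\delta>0$. There is $c=c(\phi,\delta)>0$ such that, for the same algorithms and with the same bound on the probability, $x$ is not a $(c,\lambda)$-equilibrium for any $|\lambda|\ge\lambda_++\delta$.
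\end{enumerate}
The constants $c'>0$ and $n_0$ depend only on $\phi,\tau,\delta$ and $L$.}
\medskip

The contrast between (a) and (b) is real. For $\tau=1$ and $\phi(0)=0$, approximate equilibria with multiplier $\lambda_+$ are found with a bounded number of queries (Theorem 2). Any fixed non-gradient part opens a gap below $\lambda_+$, and with it a whole range of indices proportional to $n$ is lost. Yet in many such systems the stable equilibria are known to be exponentially numerous \cite{Ki}. If the inequality \eqref{nontriv} is reversed, statement (i) is false (Section \ref{sec:trivial}).

GAD has been simplified and extended to higher index in \cite{GZ,YYZ}. Levitt and Ortner \cite{LO} constructed potentials on which it cycles, and argued that dynamics of this type cannot be made globally convergent. Theorem 1 concerns typical systems, and it assumes nothing about the form of the dynamics. The equilibria of random non-gradient systems were counted in \cite{Fy,Ga,BFK,Ki}, and compared with the long time behavior of the flow itself in \cite{FPRU}.

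The closest results on algorithms come from spin glass theory. Huang and Sellke \cite{HS1,HS2} determined the largest value of a spherical spin glass Hamiltonian that Lipschitz algorithms attain, and Montanari and Subag \cite{MS2} treated systems of random polynomial equations. For $\phi(q)=q^p$, the bound of Huang and Sellke applied to $(x,f(x))$ gives $\lambda\le2\sqrt{p(1+\tau p)/(p+1)}$. This is below $\lambda_+$ only if $\tau<(p-3)/(p+1)$, so it excludes neither weakly non-gradient systems nor any quadratic or cubic ones. For gradient systems without external field, Huang and Sellke \cite{HS3} proved that Langevin dynamics does not find strictly stable local optima in dimension-free time. They asked about external fields below the trivialization threshold, and about broader classes of algorithms. Part (b) answers both questions for the two classes above.

The proof has two steps. In Section 2 we introduce a deterministic object in Hilbert space, called a causal frame, and show that it cannot be in equilibrium at the multiplier $\lambda_+$ when $\tau<1$. In Section 3 we show that algorithms of either kind produce causal frames.

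\section{Causal frames}

Put $\kappa=\tau\phi''(1)$. A {\it causal frame} consists of real Hilbert spaces $\cH\subset\cK$, vectors $x,z\in\cH$, a bounded operator $B:\cH\to\cK$, and an increasing family $(P_q)_{0\le q\le1}$ of orthogonal projections of $\cK$. We require that $P_0=0$, that $P_1$ has range $\cH$, that $|P_qx|^2=q$, and that for all $w\in\cH$ and all $q$,
\begin{gather}
|z|^2=\phi(1),\qquad B^*z=\tau\sigma^2x,\qquad |Bw|^2=\sigma^2|w|^2+\kappa\,(x,w)^2,\label{F1}\\
|P_qz|^2\le\phi(q),\qquad |P_qBw|^2\le\phi'(q)\,|P_qw|^2+\kappa\,(P_qx,w)^2 .\label{F2}
\end{gather}
In particular,
\begin{equation}\label{tri}
P_qw=0\quad\text{implies}\quad P_qBw=0 .
\end{equation}

The meaning is as follows. The vector $x$ is the output of an algorithm, and $P_q$ projects on what the algorithm knows when a fraction $q$ of $x$ has been decided. The force at $x$ will turn out to be $z+B^*x$. The first term is the direct Gaussian contribution. The second is the Onsager reaction, which is present because $x$ depends on $f$. Condition \eqref{F2} says that information cannot be used before it is acquired.

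\head{Proposition.} {\it Assume \eqref{nontriv}.
\begin{enumerate}[(a)]
\item If a causal frame satisfies $z+B^*x=\lambda x$, then $|\lambda|\le\lambda_+$. The inequality is strict when $\tau<1$.
\item If $\tau<1$, there are $\eps>0$ and $\ell<\lambda_+$ such that every causal frame satisfies
\begin{equation}\label{gap}
|z+B^*x-\lambda x|>\eps\qquad\text{for all }|\lambda|\ge\ell .
\end{equation}
If $\tau=1$, then for each $\ell>\lambda_+$ there is $\eps>0$ such that every causal frame satisfies \eqref{gap}.
\end{enumerate}}

\head{Proof.} (a) Changing the signs of $z$, $B$ and $\lambda$ if necessary, we may take $\lambda\ge0$. Suppose that $\lambda>\lambda_+$, or that $\lambda=\lambda_+$ and $\tau<1$. Let $s$ be the larger root of $s^2-\lambda s+\tau\sigma^2=0$. Then $s>\sigma$ in the first case and $s=\sigma$ in the second. The vector $y=sx-z$ satisfies
\begin{equation}\label{eig}
B^*y=s(\lambda x-z)-\tau\sigma^2x=sy .
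\end{equation}
We will show that $y=0$. This gives $\phi(1)=|z|^2=s^2\ge\phi'(1)$, contrary to \eqref{nontriv}.

We claim first that
\begin{equation}\label{claim}
y=P_by\ \text{ and }\ \phi'(b)<s^2\quad\text{imply}\quad y=0 .
\end{equation}
Take $a<b$ and $w=(P_b-P_a)y$. By \eqref{eig} and \eqref{tri}, $s|w|^2=(Bw,y)=(P_bBw,w)$. Hence \eqref{F2} gives
\[
s^2|w|^2\le|P_bBw|^2\le\big(\phi'(b)+\kappa(b-a)\big)|w|^2 .
\]
So $y=P_ay$ whenever $\kappa(b-a)<s^2-\phi'(b)$. As $\phi'$ is nondecreasing, we can repeat this with steps of the same length until we reach $P_0=0$. This proves \eqref{claim}. The choice $b=1$ settles the case $s>\sigma$.

Now let $s=\sigma$ and $\tau<1$. For $0<t\le1$ set
\[
Q_t=I-P_{1-t},\qquad y_t=Q_ty,\qquad N(t)=|y_t|^2,\qquad M(t)=(x,y_t),\qquad d_t=By_t-\sigma y_t .
\]
By \eqref{tri}, $Q_td_t=d_t$ and $(By_t,y_t)=(By_t,y)=\sigma N(t)$. Expanding $|d_t|^2$ with \eqref{F1}, we find
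\begin{equation}\label{d}
|d_t|=\sqrt\kappa\,|M(t)| .
\end{equation}
Since $B^*x=\tau\sigma x+y$, the number $(By_t,x)$ equals both $\tau\sigma M+N$ and $\sigma M+(d_t,Q_tx)$. Therefore
\[
|N(t)-(1-\tau)\sigma M(t)|\le\sqrt{\kappa t}\,|M(t)| .
\]
Here we use $\tau<1$. For all small $t$ it follows that $M(t)\ge0$ and
\begin{equation}\label{NM}
\tfrac12(1-\tau)\sigma M(t)\le N(t)\le\tfrac32\sigma M(t).
\end{equation}
Next, $Q_tz=\sigma Q_tx-y_t$, so \eqref{F1}, \eqref{F2} and \eqref{NM} give
\[
\sigma^2t-\tfrac12\phi''(1)t^2\le\phi(1)-\phi(1-t)\le|Q_tz|^2=\sigma^2t-2\sigma M+N\le\sigma^2t-\tfrac12\sigma M .
\]
Thus, for all small $t$,
\begin{equation}\label{fast}
N(t)\le\tfrac32\phi''(1)\,t^2 .
\end{equation}

We now show that $N$ cannot decay so fast unless it vanishes. Let $w=y_t-y_{t/2}$. Then $Q_{t/2}w=0$ and $|w|^2=N(t)-N(t/2)$. Subtracting \eqref{F2} from \eqref{F1}, we get
\[
|Q_{t/2}Bw|^2\ge\big(\phi'(1)-\phi'(1-t/2)\big)|w|^2\ge\tfrac t2\,\phi''(\tfrac12)\,|w|^2 .
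\]
Note that $\phi''(\frac12)>0$, because \eqref{nontriv} forces $\phi$ to have degree at least two. On the other hand $Q_{t/2}Bw=Q_{t/2}(d_t-d_{t/2})$. By \eqref{d}, \eqref{NM} and the monotonicity of $N$, this vector has norm at most $CN(t)$. Together with \eqref{fast} we obtain
\[
N(t)-N(t/2)\le C'N(t)^2/t\le C''\,t\,N(t).
\]
So there is $t_1>0$ such that \eqref{fast} holds and $N(t/2)\ge N(t)/2$ for all $t\le t_1$. Then
\[
2^{-j}N(t_1)\le N(2^{-j}t_1)\le\tfrac32\phi''(1)\,4^{-j}\qquad\text{for every }j,
\]
and hence $N(t_1)=0$. Now \eqref{claim} applies with $b=1-t_1$, and $y=0$.

(b) If the statement fails, there is a sequence of frames and of numbers $\lambda_j$ whose residuals tend to zero, with $\liminf|\lambda_j|\ge\lambda_+$ if $\tau<1$ and $|\lambda_j|\ge\ell$ if $\tau=1$. By \eqref{F1}, the vectors, the operators and the $\lambda_j$ are uniformly bounded. Take the ultraproduct along a free ultrafilter, that is, the Hilbert space of bounded sequences with the limiting inner product. Let $B$, $B^*$ and each $P_q$ act termwise. All the defining relations pass to the limit, and we obtain a causal frame that contradicts (a).\done

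\section{From algorithms to frames}

Throughout, $C$ denotes constants independent of $n$. Let $\cE$ be the event that each $n^{-1/2}G_k$ has norm at most $C_0$ as a multilinear form. By the usual net argument we can fix $C_0$ so that $\cE$ has probability at least $1-e^{-n}$, and every moment of these norms is bounded uniformly in $n$. On $\cE$, the derivatives of $f$ on any fixed ball are bounded independently of $n$.

\subsection{Tensors with one open slot}

For a Hilbert space $H$ let
\[
\cT(H)=\bigoplus_{k=0}^pH^{\otimes(k+1)},\qquad \cG(H)=\bigoplus_{k=0}^p\bigoplus_{j=0}^kH^{\otimes k}.
\]
For $e\in H$, let $\iota_e:\cG(H)\to\cT(H)$ be the linear map that inserts $e$ in slot $j$ of the summand $(k,j)$. If $E\subset H$ is a subspace, then
\begin{equation}\label{orth}
(\iota_e\xi,\iota_{e'}\xi')=(e,e')(\xi,\xi')\quad\text{and}\quad\iota_e\xi\perp\cT(E)\qquad\text{for }e,e'\perp E,\quad \xi,\xi'\in\cG(E).
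\end{equation}
For a projection $P$, we write $\cG(P)$ for the projection that applies $P$ to every factor.

Each elementary term of $\Psi(e,x)$, and of $\partial_t\Psi(y,x+te)|_{t=0}$, contains $e$ once. Delete it and record its slot. This defines $\zeta(x)$ and $\beta(y,x)$ in $\cG(H)$ such that
\begin{equation}\label{zb}
\iota_e\zeta(x)=\Psi(e,x),\qquad \iota_e\beta(y,x)=\partial_t\Psi(y,x+te)|_{t=0}.
\end{equation}
Since every slot of $\Psi(y,x)$ holds either $y$ or $x$,
\begin{equation}\label{leib}
\iota_e^*\Psi(y,x)=(e,y)\,\zeta(x)+(e,x)\,\beta(y,x).
\end{equation}
Adjoin to $H$ an orthogonal unit vector $e$ and use \eqref{cov}, \eqref{orth} and \eqref{zb}. With $q=|x|^2$ this gives
\begin{equation}\label{gram}
\begin{gathered}
(\zeta(x),\zeta(x'))=\phi((x,x')),\qquad(\zeta(x),\beta(w,x))=\tau\phi'(q)(x,w),\\
|\beta(w,x)|^2=\phi'(q)|w|^2+\tau\phi''(q)(x,w)^2 .
\end{gathered}
\end{equation}

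\head{Lemma 1.} {\it Let $\cH\subset\cK$, $x$ and $P_q$ be as in the definition of a frame. Suppose that $U:\cG(\cH)\to\cK$ is a linear isometry with $U\zeta(x)\in\cH$ and
\begin{equation}\label{causal}
P_qU=P_qU\cG(P_q)\qquad\text{for all }q.
\end{equation}
Then $z=U\zeta(x)$ and $Bw=U\beta(w,x)$ define a causal frame.}

\head{Proof.} The identities \eqref{F1} are \eqref{gram} with $q=1$. By \eqref{causal}, $|P_qz|\le|\zeta(P_qx)|$ and $|P_qBw|\le|\beta(P_qw,P_qx)|$. So \eqref{gram} also gives \eqref{F2}.\done

\subsection{Query algorithms}

We use Gaussian conditioning in the manner of Bolthausen \cite{Bo}, with a martingale bound that allows a number of steps proportional to $n$. For $\xi\in\cG(\R^n)$ define $\Gamma\xi\in\R^n$ by $(e,\Gamma\xi)=n^{-1/2}(G,\iota_e\xi)$. Up to scaling, a query returns $\Gamma\xi$ for an elementary tensor $\xi$. Also $f(x)=\Gamma\zeta(x)$.

Consider a procedure that builds orthonormal vectors $e_1,\dots,e_m$, with $E_j=\operatorname{span}(e_1,\dots,e_j)$. Step $j$ is of one of two types, and every choice is a function of what has been revealed so far.
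\begin{itemize}
\item In a {\it free step}, a unit vector $e_j\perp E_{j-1}$ is chosen.
\item In a {\it query step}, a unit tensor $\xi_j\in\cG(E_{j-1})$ orthogonal to the earlier $\xi_i$ is chosen, and $\Gamma\xi_j$ is revealed. Its component orthogonal to $E_{j-1}$ is written $\chi_je_j$ with $\chi_j>0$.
\end{itemize}
At the end of either step, the component of $G$ in $\cT(E_j)$ is revealed. Put $U_0\xi=\sum_j(\xi_j,\xi)\,e_j$, where the sum runs over the query steps.

\head{Lemma 2.} {\it For every $\eta>0$ there is $c>0$ such that, if $m\le cn$ and $n$ is large, then with probability at least $1-e^{-cn}$,
\[
\big|(y,f(x))-(y,U_0\zeta(x))-(x,U_0\beta(y,x))\big|\le\eta
\]
for all $x,y$ in the unit ball of $E_m$.}

\head{Proof.} Before step $j$, what has been revealed is the component of $G$ in
\[
\cT(E_{j-1})\oplus\operatorname{span}\{\iota_e\xi_i:\ i<j,\ e\perp E_{j-1}\}.
\]
By induction, the component of $G$ in the orthogonal complement is conditionally standard Gaussian. In a query step, \eqref{orth} shows that $e\mapsto\iota_e\xi_j$ maps $E_{j-1}^\perp$ isometrically into this complement. So $n\chi_j^2$ is chi-squared with $n-j+1$ degrees of freedom.

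Suppose now that $e_j$ is fixed. The part of $\cT(E_j)\ominus\cT(E_{j-1})$ that is already revealed is spanned by the orthonormal tensors $\iota_{e_j}\xi_i$, $i\le j$. The coefficient of $n^{-1/2}G$ along such a tensor is $(e_j,\Gamma\xi_i)$. It equals $\chi_j$ if $i=j$, and it vanishes if $i<j$ because $\Gamma\xi_i\in E_i$. The rest of $\cT(E_j)\ominus\cT(E_{j-1})$ is orthogonal to everything revealed. Let $Z_j$ be the component of $n^{-1/2}G$ there. Then the component of $n^{-1/2}G$ in $\cT(E_m)$ is
\begin{equation}\label{normal}
\sum_j\chi_j\,\iota_{e_j}\xi_j+Z,\qquad Z=Z_1+\dots+Z_m .
\end{equation}

Let $u$ be a tensor product of at most $p+1$ unit vectors that have fixed coordinates in the basis $e_1,\dots,e_m$. Its component $u_j$ in $\cT(E_j)\ominus\cT(E_{j-1})$ is known before $Z_j$ is revealed. The norms $|u_j|$ are deterministic and their squares add up to one. Given the past, $(Z_j,u)=(Z_j,u_j)$ is centered Gaussian with variance at most $|u_j|^2/n$. Hence $\E e^{\theta(Z,u)}\le e^{\theta^2/2n}$ for all $\theta$, and $|(Z,u)|>\eta'$ has probability at most $2e^{-n\eta'^2/2}$.

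Let the factors of $u$ range over a $\frac1{2(p+1)}$-net of the sphere in $\R^m$. There are at most $C^m$ choices. If $c$ is small, then with probability at least $1-e^{-cn}$ each summand of $Z$ has multilinear norm at most $2\eta'$, and $|\chi_j-1|\le\eta'$ for all $j$. Pair \eqref{normal} with $\Psi(y,x)$ and use \eqref{leib}. This gives the assertion with error $C\eta'$.\done

\head{Proof of Theorem 1 (a)(i) and (b) for query algorithms.} Take $\eps$ and $\ell$ from the Proposition, with $\ell=\lambda_++\delta$ if $\tau=1$. Fix the seed. Let the algorithm finish by normalizing its output to a unit vector $x$ and querying $f(x)$.

The algorithm can be run as a procedure of the above form. Before each query we add its vectors to the span by at most $p$ free steps. We then orthonormalize its tensor against the earlier ones, and skip the query step if nothing is left. We pad with free steps up to a deterministic $m\le Ccn$. At the end $x$ and $f(x)$ lie in $E_m$, and $\zeta(x)$ lies in the span of the $\xi_j$.

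Let $\cH=L^2[0,m]$, and identify $e_j$ with the indicator function of $[j-1,j]$. Set
\[
\cK=\cH\oplus\cG(\cH),\qquad U\xi=U_0\xi\oplus\Big(\xi-\sum_j(\xi_j,\xi)\xi_j\Big).
\]
Then $U$ is an isometry and $U\zeta(x)\in E_m$. Let $P_q$ project on $L^2[0,t_q]$, where $t_1=m$ and, for $q<1$, $t_q$ is the least $t$ with $\int_0^tx^2=q$. If $P_qe_j\ne0$, then $P_q$ fixes $E_{j-1}$, so $\cG(P_q)\xi_j=\xi_j$. This proves \eqref{causal}, and Lemma 1 provides a frame.

Since $U^*x\in\cG(E_m)$, we have $B^*x\in E_m$. Lemma 2 with $\eta=\eps/2$ therefore gives $|f(x)-z-B^*x|\le\eps/2$. By \eqref{gap}, $|f(x)-\lambda x|>\eps/2$ for all $|\lambda|\ge\ell$. On $\cE$, normalizing a $(c,\lambda)$-equilibrium gives a residual at most $Cc$. It remains to take $c$ small.\done

\subsection{Lipschitz algorithms}

A Lipschitz algorithm has no steps to follow. Instead we reveal $G$ gradually along a Brownian motion. Partial resampling of the disorder and concentration of overlaps come from \cite{HS1}; see also \cite{HSS}. Here they are combined with Gaussian integration by parts.

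\head{Lemma 3.} {\it Along a sequence $n\to\infty$, let $x_n=x_n(G)$ be uniformly bounded and $Cn^{-1/2}$-Lipschitz, with $\E|x_n|^2=1$. Then there is a causal frame such that, for all $\lambda$,
\[
|z+B^*x-\lambda x|^2\le\limsup_n\E|f(x_n)-\lambda x_n|^2 .
\]}

\head{Proof.} {\it The spaces.} Let $(G^s)_{0\le s\le1}$ be a Brownian motion in $\cT(\R^n)$ with $G^1=G$. Let $\Pi_s$ be the conditional expectation given its path up to time $s$. Call a sequence of random vectors $w=(w_n)$ {\it regular} if it is uniformly bounded and $w_n$ is a $Cn^{-1/2}$-Lipschitz function of $G^{s_1},\dots,G^{s_r}$, for some times that do not depend on $n$. Let $\cK$ be an ultraproduct of the spaces $L^2(\Omega;\R^n)$, and let $\cH$ be the closure of the regular sequences in $\cK$. Then $x=(x_n)$ is a unit vector of $\cH$.

By the Gaussian Poincar\'e inequality, the Euclidean inner product of two regular sequences has variance $O(1/n)$. This remains true if one of them is evaluated on a second Brownian motion that agrees with the first up to time $s$ and continues independently.

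Write $G^s=sG+(G^s-sG)$, and let $D$ denote differentiation in $G$ with the independent bridge held fixed. For regular $w$, the matrix $Dw$ has norm at most $Cn^{-1/2}$ and rank at most $n$. So its Hilbert--Schmidt norm satisfies
\begin{equation}\label{HS}
\|Dw\|_{HS}\le C .
\end{equation}
For a Lipschitz function $u$ with values in $\cT(\R^n)$, put $D^*u=(G,u)-\tr Du$. Gaussian integration by parts \cite[Section 1.3]{Nu} gives
\begin{equation}\label{ibp}
\E[g\,D^*u]=\E(Dg,u),\qquad \E[D^*u\;D^*u']=\E(u,u')+\E\tr(Du\,Du').
\end{equation}

{\it The isometry.} Let $\xi=w^1\otimes\dots\otimes w^k$, with regular factors, lie in one summand of $\cG$. Write $\iota_i$ for the insertion of the $i$th coordinate vector, and define
\[
(U\xi)_i=n^{-1/2}D^*(\iota_i\xi),\qquad i=1,\dots,n .
\]
Let $\xi'$ be another such tensor. We compute $\E(U\xi,U\xi')$ from \eqref{ibp}. In the first term, $n^{-1}\sum_i(\iota_i\xi,\iota_i\xi')$ equals $(\xi,\xi')$ if the two tensors lie in the same summand, and is $O(1/n)$ otherwise.

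For the second term write $D(\iota_i\xi)=\sum_lA_{il}Dw^l$, where $A_{il}v$ is $\iota_i\xi$ with $w^l$ replaced by $v$. For fixed $l$, the $n^2$ columns of the matrices $A_{il}$ are orthogonal and have bounded norms. By \eqref{HS}, $\sum_i\|Dw\,A_{il}\|_{HS}^2\le C$ for every regular $w$. Consequently
\[
\sum_i\big|\tr(A_{il}Dw^l\,A'_{il'}Dw'^{\,l'})\big|\le\sum_i\|Dw^lA'_{il'}\|_{HS}\,\|Dw'^{\,l'}A_{il}\|_{HS}\le C,
\]
and the second term is $O(1/n)$. Finally, for tensors in the same summand, concentration gives $\E(\xi,\xi')=\prod_l\E(w^l,w'^{\,l})+o(1)$. Hence $U$ extends to a linear isometry $\cG(\cH)\to\cK$.

{\it Causality.} The operator $\Pi_s$ maps regular sequences to regular sequences that depend only on times at most $s$. So $\cH_s=\Pi_s\cH$ is a closed subspace of $\cH$ in which such sequences are dense. Let $w$ be one of them. Then $Dw$ is measurable at time $s$, and \eqref{ibp} and \eqref{HS} give
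\[
|\E(w,U\xi)|=n^{-1/2}\Big|\E\sum_i(Dw_i,\iota_i\Pi_s\xi)\Big|\le C\big(\E|\Pi_s\xi|^2\big)^{1/2}.
\]
Here $\E|\Pi_s\xi|^2=\E\prod_l(w^l,\hat w^l)$, where $\hat w^l$ is evaluated on the second Brownian motion. By concentration this is $\prod_l\E|\Pi_sw^l|^2+o(1)$. Thus $U\xi\perp\cH_s$ whenever some factor has $\Pi_sw^l=0$. In general $\xi-\cG(\Pi_s)\xi$ is a sum of such tensors. So the projection on $\cH_s$ satisfies \eqref{causal}.

By the Poincar\'e inequality and \eqref{HS}, $|\Pi_{s'}x-\Pi_sx|^2\le C|s'-s|$. Hence $|\Pi_sx|^2$ increases continuously from $q_0=|\Pi_0x|^2$ to $1$. For $q_0<q<1$, let $P_q$ project on $\cH_s$ for the least $s$ with $|\Pi_sx|^2=q$. The space $\cH_0$ of deterministic sequences is infinite dimensional. If $q_0>0$, embed $L^2[0,q_0]$ in it so that the constant function $1$ becomes $\Pi_0x$, and let $P_q$ project on $L^2[0,q]$ for $q\le q_0$. For these $q$ we have $P_qU=0$, because $D^*u$ has mean zero. Together with $P_0=0$ and the projection $P_1$ on $\cH$, this family satisfies \eqref{causal}.

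{\it The vectors $f(x)$ and $U\zeta(x)$ lie in $\cH$.} On $\cE$, the function $G\mapsto f(x(G))$ is bounded and $Cn^{-1/2}$-Lipschitz. By Kirszbraun's theorem, followed by projection on a ball, it agrees on $\cE$ with a regular sequence. The complement of $\cE$ contributes $o(1)$ in $L^2$. So $f(x)\in\cH$.

Let $\tilde G$ be an independent copy of $G$, with field $\tilde f$ and expectation $\tilde\E$. The definition of $U$ gives
\[
U\zeta(x)=f(x)-\tilde\E\big[\nabla\tilde f(x)\,(Dx\,\tilde G)\big].
\]
We apply this formula to the regular sequence $x_\theta=\tilde\E\,x(G\cos\theta+\tilde G\sin\theta)$. Its derivative in the direction $h$ is $\cot\theta\;\tilde\E[x(G\cos\theta+\tilde G\sin\theta)(\tilde G,h)]$. Since $\tilde f$ is linear in $\tilde G$, we get
\[
U\zeta(x_\theta)=f(x_\theta)-\cot\theta\;\tilde\E\big[\nabla\tilde f(x_\theta)\,x(G\cos\theta+\tilde G\sin\theta)\big].
\]
For fixed $\theta>0$ the last term is regular, because the suprema of $\|\nabla\tilde f\|$ and $\|\nabla^2\tilde f\|$ over a ball have bounded expectations. So $U\zeta(x_\theta)\in\cH$. The Hermite expansion and \eqref{HS} give $|x_\theta-x|\le C\theta$ in $\cH$. Letting $\theta\to0$, we conclude that $U\zeta(x)\in\cH$. Lemma 1 now provides a frame.

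{\it The force.} For regular $y$, \eqref{ibp} and \eqref{zb} give
\begin{align*}
\E(y,f(x))=n^{-1/2}\,\E\tr D\Psi(y,x)
&=n^{-1/2}\,\E\sum_i\big[(Dy_i,\iota_i\zeta(x))+(Dx_i,\iota_i\beta(y,x))\big]\\
&=\E(y,U\zeta(x))+\E(x,U\beta(y,x)).
\end{align*}
Hence $f(x)=z+B^*x$ in $\cH$, and the lemma follows.\done

\head{Proof of Theorem 1 (a)(i) and (b) for Lipschitz algorithms.} Take $\eps$ and $\ell$ as before, and let $c$ be small. Suppose that the assertion fails for some $L$. After fixing seeds, we have a sequence of dimensions and of $L$-Lipschitz algorithms that output a $(c,\lambda)$-equilibrium with $|\lambda|\ge\ell$ with probability $e^{-o(n)}$. Projecting on a ball, we may assume that $|x|\le2$.

On $\cE$ the multiplier is bounded. Passing to a subsequence, we find a fixed $\lambda$ with $|\lambda|\ge\ell$, and events $A_n\subset\cE$ of probability $e^{-o(n)}$, on which $x$ is a $(c+o(1),\lambda)$-equilibrium. By Gaussian concentration, $G$ is within $o(\sqrt n)$ of $A_n$ with probability tending to one. Such a change of $G$ changes $x$ and $f(x)$ by $o(1)$. So $x$ is a $(c+o(1),\lambda)$-equilibrium with probability tending to one.

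Rescale $x$ by a deterministic factor so that $\E|x|^2=1$. Then $\limsup\E|f(x)-\lambda x|^2\le Cc^2$, where $C$ does not depend on $L$. If $Cc^2\le\eps^2$, Lemma 3 contradicts \eqref{gap}.\done

\subsection{From the multiplier to the index}

A real elliptic matrix is a centered Gaussian $n\times n$ matrix $X$ with $n\,\E X_{ij}X_{kl}=\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk}$. For $\tau<1$, let $\mu_\tau$ be the uniform law on the ellipse with real semi-axis $1+\tau$ and imaginary semi-axis $1-\tau$. We use the following large deviation bound: the empirical law of the eigenvalues of $X$ lies outside a given weak neighborhood of $\mu_\tau$ with probability at most $e^{-an^2}$, for some $a>0$ and all large $n$. See \cite{BZ} for $\tau=0$, and \cite[Section 4]{Ga} and \cite{BFK} for general $\tau$. For a fixed index the next lemma is contained in \cite[Theorem 1.3]{Ga}.

\head{Lemma 4.} {\it Let $\tau<1$ and $\eta>0$. There is $\alpha>0$ such that, for large $n$, with probability at least $1-e^{-n}$ every equilibrium of index at most $\alpha n$ has multiplier greater than $\lambda_+-\eta$.}

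\head{Proof.} Fix a unit vector $x$. Let $J$ be the tangential block of $\nabla f(x)$ and let $\lambda=(x,f(x))$. By \eqref{cov}, $J$ is $\sigma\sqrt{1-1/n}$ times an elliptic matrix of size $n-1$, and $(J,\lambda)$ is independent of the tangential part of $f(x)$. By the Kac--Rice formula, the expected number of equilibria that violate the assertion is at most
\[
|S^{n-1}|\Big(\frac n{2\pi\phi(1)}\Big)^{(n-1)/2}\,\E\big[|\det(J-\lambda)|\,1_A\big].
\]
Here $A$ is the event that at most $\alpha n$ eigenvalues of $J$ have real part greater than $\lambda_+-\eta$. The prefactor and $\E\det(J-\lambda)^2$ are at most $e^{Cn}$. Choose $\alpha$ to be half the $\mu_\tau$-measure of the half plane to the right of $1+\tau-\eta/2\sigma$. Then $A$ has probability at most $e^{-an^2}$, and the Cauchy--Schwarz inequality finishes the proof.\done

\head{Proof of Theorem 1 (a)(ii).} Let $c_1$ be a constant for which (i) holds, and apply Lemma 4 with $\eta=c_1$. Take $c\le\alpha$. On $\cE$ and the event of the lemma, a point within $c$ of an equilibrium of index at most $cn$ is a $(Cc,\lambda)$-equilibrium with $\lambda>\lambda_+-c_1$. For small $c$ this is excluded by (i).\done

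\section{High index saddle points}

We next exhibit multipliers that can be reached. Set
\[
\lambda_0=\lambda_+\,\inf_{0<q\le1}\Big(\frac{\phi'(q)}{\phi'(1)}\Big)^{\frac{1-\tau}{2(1+\tau)}} .
\]

\head{Theorem 2.} {\it Assume $\phi(0)=0$. For every $|\lambda|\le\lambda_0$ and $\eps>0$, there is an algorithm with a number of queries independent of $n$ that outputs an $(\eps,\lambda)$-equilibrium with probability tending to one.}
\medskip

For $\tau=1$ we have $\lambda_0=\lambda_+$, so Theorem 1 (b) is sharp when $\phi(0)=0$. If also $\phi'(0)>0$, then $\lambda_+-\lambda_0=O(1-\tau)$, so the gap in Theorem 1 (a) must close as the field becomes a gradient. The algorithm walks outward from the origin in orthogonal steps, as in the work of Subag \cite{Su} and of Montanari and Subag \cite{MS1}. Each step is taken in the approximate kernel of a shifted Jacobian.

\head{Proof.} Put $\gamma=\tau/(1+\tau)$ and $\lambda(q)=\lambda\,(\phi'(q)/\sigma^2)^\gamma$. Then, for $0<q\le1$,
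\begin{equation}\label{ode}
|\lambda(q)|\le(1+\tau)\sqrt{\phi'(q)},\qquad \lambda'(q)=\gamma\frac{\phi''(q)}{\phi'(q)}\lambda(q).
\end{equation}

Fix deterministic vectors $x$ and $r$ with $|x|^2=q>0$. Let $J=\nabla f(x)$, let $X=J-\lambda(q)$, and let $W$ be the Hessian of $(r,f)$ at $x$. Compress these matrices to $\{x,r\}^\perp$, which is a change of bounded rank. By \eqref{cov}, $J$ is then $\sqrt{\phi'(q)}+o(1)$ times an elliptic matrix, and
\[
n\,\E J_{ij}W_{kl}=\tau\phi''(q)(x,r)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\]
It follows that, after compression,
\[
W_0=W-\gamma\frac{\phi''(q)}{\phi'(q)}(x,r)(J+J^T)
\]
is a centered Gaussian matrix independent of $J$.

An elliptic matrix converges in $*$-moments to an elliptic element \cite[Chapter 5]{AGZ}. The Brown measure of this element is $\mu_\tau$ \cite{BL}, or the semicircle law if $\tau=1$, and the support of a Brown measure lies in the spectrum. By \eqref{ode}, the limit of $X$ is not invertible. So the limiting spectral law $\nu$ of $X^TX$ has $0$ in its compact support. Given $\eta\in(0,1)$, we can therefore choose a polynomial $R$, depending on $q$, with $\int R^2d\nu=1$ and $\int sR(s)^2d\nu(s)\le\eta^2$. The matrix $S=R(X^TX)$ satisfies
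\begin{equation}\label{traces}
\tfrac1n\tr S^2=1+o(1),\qquad \tfrac1n\tr(SX^TXS)\le\eta^2+o(1),\qquad\tfrac1n\tr(SW_0S)=o(1)
\end{equation}
in probability.

These estimates hold uniformly over $|x|^2=q+o(1)$ and bounded $r$. Indeed, on $\cE$ the normalized traces are $C/n$-Lipschitz in $G$ and $C$-Lipschitz in $(x,r)$. A fixed deviation on $\cE$ thus has probability at most $e^{-an^2}$, while a net for $(x,r)$ has $e^{Cn}$ points. So \eqref{traces} may be used at points that depend on $G$.

Start at any deterministic $x$ with $|x|^2=q_0$, and let $q$ run from $q_0$ to $1$ in steps of length $h$. At each step draw a fresh $g\sim N(0,I/n)$, set $v=Sg$, and replace $x$ by $x+\sqrt h\,v$. This takes a bounded number of queries. Let $r=f(x)-\lambda(q)x$. Linear forms in $g$ are $o(1)$, and quadratic forms concentrate around normalized traces. Hence $(x,v)$, $(r,Xv)$ and $(v,W_0v)$ are $o(1)$, while $|v|=1+o(1)$ and $|Xv|\le\eta+o(1)$. In particular $|x|^2=q+o(1)$ at every step. By \eqref{ode},
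\[
(v,Wv)=2\lambda'(q)(x,r)+O(\eta)+o(1).
\]
Taylor's formula shows that the next residual $r^+$ satisfies
\[
|r^+|^2=|r|^2+2\sqrt h\,(r,Xv)+h\big[|Xv|^2+(v,Wv)-2\lambda'(q)(x,r)\big]+O(h^{3/2}).
\]
The implied constants depend on $q_0$ but not on $\eta$ or $h$. Since $f(0)=0$, the first residual has $|r|^2\le Cq_0$. So the last has $|r|^2\le Cq_0+C(q_0)(\eta+\sqrt h)+o(1)$. Choose $q_0$ small, and then $\eta$ and $h$.\done

\section{Examples}

\subsection{GAD in a random well}

Let $\phi(q)=q^p$ with $p\ge2$, let $\tau<1$, and consider on $\R^n$
\begin{equation}\label{well}
F(x)=-x+f(x).
\end{equation}
The origin is a stable fixed point. The others are the points $x_*=ru$, where $u$ is an equilibrium of \eqref{sys} with multiplier $\lambda=r^{1-p}>0$. The matrix $\nabla F(x_*)$ has the eigenvalue $p-1$ along $u$. Its remaining eigenvalues are those of the linearization of \eqref{sys} at $u$, divided by $\lambda$. So the index of $x_*$ is that of $u$ plus one.

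Kivimae \cite[Theorem 1.3]{Ki}, whose $p$ is our $p+1$, proved that \eqref{sys} has exponentially many stable equilibria with probability tending to one if
\[
p\ge9\qquad\text{and}\qquad\frac{p-1-\log p}{p\log p-p+1}<\tau<1 .
\]
By Lemma 4 their multipliers are positive. In this range, \eqref{well} therefore has exponentially many index-1 saddle points.

\head{Corollary.} {\it Let $p\ge2$ and $\tau<1$. There is $c>0$, and for each $K$ there is $c_K>0$, such that the following holds for large $n$. Run \eqref{gad} for the field \eqref{well}, from initial data independent of $f$, for as long as $t\le c_Kn^{1/3}$ and $|x|+|v|+|w|\le K$. With probability at least $1-e^{-cn}$, the point $x(t)$ stays at distance at least $c$ from every nonzero fixed point of index at most $cn$.}

\head{Proof.} On $\cE$ the nonzero fixed points are bounded away from the origin. Apply Theorem 1 to $x/|x|$. We get $c_1>0$ such that, with probability at least $1-e^{-c_1n}$, an algorithm with at most $c_1n$ queries ends at distance at least $c_1$ from every nonzero fixed point of index at most $c_1n$. It remains to simulate \eqref{gad} with few queries.

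Write \eqref{gad} as $\dot Y=V(Y)$, where $Y=(x,v,w)$. The field $V$ is a polynomial of degree at most $p+2$, and one evaluation costs $O(1)$ queries. On $\cE$, its complexification is bounded and Lipschitz on the ball of radius $K+2$, with constants independent of $n$. So there is $h=h(K)>0$ such that solutions starting in the ball of radius $K+1$ are analytic and bounded on the disc $|t|\le2h$. Their Taylor polynomials of degree $N$ are accurate to $C2^{-N}$ on $[0,h]$. Each Taylor coefficient is found from the preceding ones by interpolating $O(N)$ values of $V$. One step of length $h$ thus costs $O(N^2)$ queries.

Over a time $T\ge1$, errors grow by at most a factor $e^{CT}$. With $N=C'T$ we follow the trajectory to accuracy $c_1/4$ until it is stopped, using $O(T^3)$ queries in all. This is at most $c_1n$ if $T=c_Kn^{1/3}$ and $c_K$ is small. Finally, take a union bound over $O(T)$ times, spaced so that $x$ moves by at most $c_1/4$ between them.\done

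The proof uses only that the equations are polynomial, with dimension-free bounds, and cost $O(1)$ queries per evaluation. It applies equally to variants of GAD with these properties and a fixed number of direction vectors.

\subsection{Methods that use the whole Jacobian}\label{sec:newton}

For the field \eqref{well}, consider the regularized Newton step
\[
x\mapsto x-\big((\nabla F)^T\nabla F+\mu I\big)^{-1}(\nabla F)^TF,\qquad \mu>0\text{ fixed}.
\]
Forming the Jacobian takes a number of queries of order $n$, so the bound for query algorithms does not apply directly. However, on $\cE$ and for bounded $x$, both $F$ and $\nabla F$ are $Cn^{-1/2}$-Lipschitz in $G$ and $C$-Lipschitz in $x$, with $\nabla F$ measured in the operator norm. So any fixed number of steps, from a bounded starting point independent of $G$, is $Cn^{-1/2}$-Lipschitz on $\cE$. By Kirszbraun's theorem it agrees on $\cE$ with a Lipschitz algorithm.

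Apply Theorem 1 to $x/\max(|x|,r_0)$ for a small fixed $r_0$. For $\tau<1$, the iterates stay a fixed distance away from all nonzero fixed points of index at most $cn$, except with exponentially small probability. This distance depends neither on $\mu$ nor on the number of steps.

\subsection{A strong constant force}\label{sec:trivial}

Suppose that $\phi'(1)<\phi(1)$, as happens when $\phi_0$ is large. We check that statement (i) of Theorem 1 then fails, using a form of the iteration in \cite{Bo}. By convexity $\phi(q)>\phi(1)q$ on $[0,1)$. So the sequence $q_0=0$, $q_{j+1}=\phi(q_j)/\phi(1)$ increases to $1$. Set
\[
x_0=0,\qquad x_{j+1}=x_j+\sqrt{q_{j+1}-q_j}\;e_{j+1},
\]
where $e_{j+1}$ is the normalized component of $f(x_j)$ orthogonal to $e_1,\dots,e_j$.

This is a procedure with query steps only, and $\xi_{j+1}$ is proportional to $\zeta(x_j)-\zeta(x_{j-1})$, with $\zeta(x_{-1})=0$. By \eqref{gram}, these differences are orthogonal and have squared norms $\phi(1)(q_{j+1}-q_j)$. Hence
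\[
U_0\zeta(x_j)=\sqrt{\phi(1)}\,x_{j+1},\qquad U_0^*x_{j+1}=\zeta(x_j)/\sqrt{\phi(1)} .
\]
Now use Lemma 2, \eqref{gram} and $|x_{j+1}-x_j|\to0$. For any $\eps>0$ and a large fixed $j$, with probability tending to one $x_j$ is an $(\eps,\lambda)$-equilibrium with
\[
\lambda=\sqrt{\phi(1)}+\frac{\tau\sigma^2}{\sqrt{\phi(1)}}>\lambda_+ .
\]

\section{Concluding remarks}

Linear stability analysis does not distinguish GAD for gradient systems from GAD for non-gradient ones. In the random systems considered here, the global problems differ. Under \eqref{nontriv}, any fixed non-gradient part puts a range of indices proportional to $n$ beyond both classes of algorithms. This suggests that success on large non-gradient problems depends on structure that a generic field lacks, such as spatial locality, or on a good initial guess.

Several questions remain. The constant $c$ comes from a compactness argument, and we have not determined the exact limit of the reachable multipliers for $\tau<1$. Under \eqref{nontriv} and $\phi(0)=0$ it lies in $[\lambda_0,\lambda_+)$. Theorem 2 produces approximate equilibria, and we have not shown that exact ones lie nearby. Finally, Theorem 1 does not cover all polynomial time algorithms. In particular it does not apply to the unregularized Newton--Raphson method, nor to GAD over arbitrarily long times.

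\end{document}
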